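\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\begin{document}

\title{Quantity discounts and stable cooperation\\ in distribution chains with several suppliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distribution chains in which noncompeting retailers pool their orders at $k$ suppliers, each with its own continuous, nonincreasing unit price. A retailer's revenue may be any continuous function on a compact set of bundles. Suppose that $k\geq 2$ and that each supplier's bill is concave in the quantity ordered. We prove that a stable allocation of the profit exists if the grand coalition of retailers is charged only the fraction $2/k$ of its bills, and that no larger fraction works for all such chains. In particular, two suppliers with concave bills always give a nonempty core. We also determine all price schedules that give a nonempty core for every set of retailers: either at most one supplier offers a discount, or exactly two do and both have concave bills.
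\end{abstract}

\section{Introduction}

Quantity discounts reward retailers for ordering together. Whether the retailers stay together depends on whether the joint profit can be divided so that no group does better on its own. With several suppliers this is in doubt, because different groups may wish to concentrate their orders at different suppliers.

Guardiola, Meca and Timmer \cite{GMT} study cooperation in a chain with one supplier, who produces at a constant unit cost. They show that the resulting game has a nonempty core, as does every subgame that contains the supplier. Their argument uses the fact that the discount disappears from the calculation once the supplier joins the coalition. In this paper we ask when cooperation is stable if the discounts remain in force and there are several of them. This happens when the suppliers stay outside the agreement, and also when they join it but have their own economies of scale. The goods may be substitutes for one retailer and complements for another, and revenues need not be concave.

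We give two answers. First, we list the price schedules under which the core is nonempty whoever the retailers are (theorem \ref{ThClass}). A single discount of any shape is safe. Two discounts are safe exactly when both bills, the total amounts charged, are concave in the quantity. Three discounts are never safe.

Second, we determine how much must be given up to restore stability (theorem \ref{ThMain}, our main result). For $k\geq 2$ suppliers with concave bills, it suffices to refund the fraction $1-2/k$ of the bills of the grand coalition, and no smaller fraction always suffices. The number of retailers plays no role. If the bills are only nondecreasing, the fraction $1-2/(k+2)$ suffices.

The closest model is that of Guardiola, Meca and Puerto \cite{GMP}, who extend \cite{GMT} to several suppliers of one product. Their result on the core concerns the game with all suppliers, who pool their technologies, so the grand coalition faces a single cost curve. The subgames formed by their retailers are special cases of our games. Chen and Zhang \cite{CZ} and Chen \cite{Chen} find nonempty cores for inventory centralization with a discount on one pooled order. Group buying from several vendors is studied in \cite{CCF,LB}, subsidies that stabilize general games in \cite{Bach}, and instance-by-instance tests for a nonempty core in nonlinear optimization games in \cite{Du}.

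Our question also belongs to the theory of the core under increasing returns. The case of one good is classical there \cite{MC,Scarf}, and we do not claim it as new. For several goods, Sharkey \cite{Sharkey} requires a quasi-convex cost function and conditions on preferences. A sum of two concave bills is usually not quasi-convex.

If each bill is a fixed charge plus a constant unit price, and each retailer picks one supplier, one obtains a facility location game. Its core is nonempty exactly when the linear relaxation has no integrality gap \cite{GS}, and there is no gap with two facilities \cite{Cho}. The constant $k/2$ is familiar from Lov\'{a}sz's theorem on covers of $k$-partite hypergraphs \cite{Lov}, and our worst-case chain adapts the example of Aharoni, Holzman and Krivelevich \cite{AHK} for that theorem. Lov\'{a}sz's rounding serves each customer from one of its acceptable sources. It does not deal with a retailer who needs good prices from several suppliers at once. We handle such retailers by reading off joint orders from a suitable basis of a space of polynomials.

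The paper is organized as follows. Section \ref{SecPrel} recalls the game theory that we use, and section \ref{SecGames} presents the model. Section \ref{SecRearr} shows how orders of small coalitions can be rearranged into orders of the grand coalition. Section \ref{SecCore} classifies the price schedules, section \ref{SecRebate} determines the rebate, and section \ref{SecConcl} concludes.

\section{Preliminaries on cooperative games}\label{SecPrel}

A TU game $(N,v)$ consists of a finite set $N$ of players and a value $v(S)\in\mathbb{R}$ for each $S\subseteq N$, with $v(\emptyset)=0$. For $x\in\mathbb{R}^N$ we write $x(S)=\sum_{i\in S}x_i$. The core is the set of all $x$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S\subseteq N$. The game is balanced if its core is nonempty, and totally balanced if all its subgames are balanced.

Let $K$ be a positive integer. A \emph{$K$-cover} is a finite family $(S_e)_{e\in E}$ of nonempty coalitions, repetitions allowed, such that each player belongs to exactly $K$ of them. We use the theorem of Bondareva \cite{Bon} and Shapley \cite{Sha} in the following form.

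\begin{theorem}\label{ThBS}
Let $(N,v)$ be a TU game and $a\in\mathbb{R}$. There is an $x\in\mathbb{R}^N$ with $x(N)=a$ and $x(S)\geq v(S)$ for all $S\subseteq N$ if and only if $\sum_{e\in E}v(S_e)\leq Ka$ for every $K$ and every $K$-cover.
\end{theorem}

Indeed, by linear programming duality the least feasible value of $x(N)$ is the maximum of $\sum_S\lambda_Sv(S)$ over all $\lambda\geq 0$ with $\sum_{S\ni i}\lambda_S=1$ for each $i$. This maximum is attained at a rational $\lambda$.

We write $a^+=\max\{a,0\}$, and $\mathbf{1}_j$ denotes the $j$th unit vector.

\section{Retailers-Suppliers games}\label{SecGames}

Let $N$ be a nonempty finite set of retailers and $M$ a set of $k$ suppliers, numbered $1,\dots,k$. A \emph{price function} is a continuous, nonincreasing function from $\mathbb{R}_+$ to $\mathbb{R}_+$. Supplier $j$ posts a price function $w_j$, and its \emph{bill} for an order of size $q$ is $W_j(q)=w_j(q)q$. The supplier \emph{offers a discount} if $w_j$ is not constant. Concave bills correspond to incremental discounts, under which each further unit costs no more than the previous one.

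Retailer $i$ chooses a bundle $q_i=(q_{ij})_{j\in M}$ from a compact set $D_i\subseteq\mathbb{R}^k_+$ that contains $0$. Its revenue is $R_i(q_i)$, where $R_i:D_i\to\mathbb{R}$ is continuous and $R_i(0)=0$. These data form a \emph{purchasing situation}.

\begin{definition}
For $S\subseteq N$ and $\gamma>0$ let
\begin{equation}\label{EqU}
u_\gamma(S)=\max\Big\{\sum_{i\in S}R_i(q_i)-\gamma\sum_{j\in M}W_j\Big(\sum_{i\in S}q_{ij}\Big)\ \Big|\ q_i\in D_i,\ i\in S\Big\}.
\end{equation}
The \emph{purchasing game} is $(N,u)$ with $u=u_1$. An allocation $x\in\mathbb{R}^N$ is \emph{$\gamma$-stable} if $x(N)=u_\gamma(N)$ and $x(S)\geq u(S)$ for all $S\subseteq N$.
\end{definition}

Thus the grand coalition receives a rebate of the fraction $1-\gamma$ of its bills, while a group that leaves pays the posted prices. The $1$-stable allocations form the core.

The suppliers can be included as players in the manner of \cite{GMT}.

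\begin{definition}
Let the unit production cost of supplier $j$ be a price function $c_j<w_j$. The \emph{RS-game} $(N\cup M,v)$ assigns to $S\cup J$, where $S\subseteq N$ and $J\subseteq M$, the value of $S$ in the purchasing game in which $w_j$ is replaced by $c_j$ for all $j\in J$.
\end{definition}

The model of \cite{GMT} has $k=1$, a constant production cost and revenues $R_i(q)=p_i(q)q$. It also requires that each retailer's selling price $p_i(q_i)$ be at least the unit price paid. We do not impose this, but our proof for one supplier respects it.

Our examples use retailers of a simple kind. A \emph{linear retailer} has some options $d_j\mathbf{1}_j$ with $d_j>0$, at most one for each supplier. Its set $D_i$ is the convex hull of these options and $0$, and $R_i$ is linear. If all retailers are linear and the bills they can incur are concave, then the objective in (\ref{EqU}) is convex. In that case some optimal plan has each retailer take one whole option or nothing.

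\begin{example}\label{Ex}
Let every bill be $W(q)=\min\{5q,\,3+2q\}$, as in example 3.1 of \cite{GMT}. There are three linear retailers, and each option consists of one unit with revenue $5$.

First let $k=2$. Retailer $1$ can use supplier $1$, retailer $2$ can use supplier $2$, and retailer $3$ can use either. Then $u(\{1,3\})=u(\{2,3\})=u(N)=3$, and all other values are $0$. The only core allocation is $(0,0,3)$. It cannot be obtained by charging each retailer the unit price of the joint order.

Now let $k=3$, and let retailer $i$ be able to use any supplier other than $i$. Every pair of retailers has value $3$, and so has $N$. Hence the core is empty. For $\gamma\leq1$ we have $u_\gamma(N)=15-12\gamma$, so a $\gamma$-stable allocation exists exactly when $15-12\gamma\geq 9/2$, that is, when $\gamma\leq 7/8$.
\end{example}

\section{Rearranging joint orders}\label{SecRearr}

Throughout this section we fix a purchasing situation and a $K$-cover $(S_e)_{e\in E}$. For each $e$ let $(q^e_i)_{i\in S_e}$ attain $u(S_e)$, and put $Q^e_j=\sum_{i\in S_e}q^e_{ij}$. The set $E_i=\{e\in E\mid i\in S_e\}$ has $K$ elements, so $|E|\geq K$.

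A \emph{rearrangement} consists of a bijection $\sigma_i:\{1,\dots,K\}\to E_i$ for each retailer $i$. It defines $K$ plans for the grand coalition. In plan $t$ retailer $i$ orders $q_i^{\sigma_i(t)}$, so supplier $j$ receives the order $\hat Q^t_j=\sum_{i\in N}q_{ij}^{\sigma_i(t)}$. We denote the total bills of supplier $j$ before and after the rearrangement by
\[
C_j=\sum_{e\in E}W_j(Q^e_j),\qquad \hat C_j=\sum_{t=1}^KW_j(\hat Q^t_j).
\]
If $w_j$ is constant, then $\hat C_j=C_j$. Each bundle is used exactly once, so the total revenue does not change. Therefore
\begin{equation}\label{EqKey}
\gamma\sum_{j\in M}\hat C_j\leq\sum_{j\in M}C_j\quad\text{implies}\quad\sum_{e\in E}u(S_e)\leq Ku_\gamma(N).
\end{equation}

For each supplier $j$ we list $E$ as $e_j(1),e_j(2),\dots$ in order of nonincreasing $Q^e_j$. For real $s\geq0$ we put
\[
T_j(s)=\{e_j(r)\mid 1\leq r\leq\min\{s,|E|\}\},
\]
so that $|T_j(s)|\leq s$. A single supplier is easy to handle.

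\begin{lemma}\label{LemOne}
For each $j\in M$ there is a rearrangement with $\hat Q^t_j\geq Q_j^{\sigma_i(t)}$ for all $i$ and $t$. It satisfies $\hat C_j\leq C_j$.
\end{lemma}

\begin{proof}
For $t\leq K$ put $\sigma_i(t)=e_j(t)$ whenever $e_j(t)\in E_i$, and extend $\sigma_i$ to a bijection in any way. The values used in the extension lie outside $T_j(K)$. Hence $\hat Q^t_j\geq Q_j^{e_j(t)}\geq Q_j^{\sigma_i(t)}$. Since $w_j$ is nonincreasing, no unit bought from $j$ becomes more expensive.
\end{proof}

With several suppliers the lists conflict. To reconcile them, we identify $E$ with a set of distinct real numbers and let $P$ be the space of real polynomials of degree less than $K$. For $X\subseteq E$ let $Z(X)$ be the subspace of polynomials that vanish on $X$. Then
\begin{equation}\label{EqDim}
\dim Z(X)=(K-|X|)^+.
\end{equation}
For a basis $G$ of $P$ let $\nu_G(X)$ be the number of members of $G$ outside $Z(X)$. This number is at most $K$ and does not decrease when $X$ grows. The next lemma turns a basis with small numbers $\nu_G(T_j(s))$ into a cheap rearrangement. All random bases below take finitely many values.

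\begin{lemma}\label{LemBasis}
Let $J\subseteq M$ and $\rho\geq1$. Suppose that a random basis $G$ of $P$ satisfies $\mathbb{E}\,\nu_G(T_j(s))\leq\rho s$ for all $j\in J$ and $s\geq0$.
\begin{itemize}
\item[(i)] If $W_j$ is concave for all $j\in J$, then some rearrangement satisfies $\sum_{j\in J}\hat C_j\leq\rho\sum_{j\in J}C_j$.
\item[(ii)] If $W_j$ is nondecreasing for all $j\in J$, then some rearrangement satisfies $\sum_{j\in J}\hat C_j\leq(\rho+1)\sum_{j\in J}C_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\in J$ and $e\in E$ we first choose a fee $F^e_j\geq0$ and a rate $a^e_j\geq0$ such that
\begin{equation}\label{EqTariff}
W_j(q)\leq F^e_j+a^e_jq\quad\text{for all }q\geq0,
\end{equation}
and such that along the list of $j$ the fees do not increase and the rates do not decrease.

In case (i) let $a^e_j$ be the right derivative of $W_j$ at $Q^e_j$, which is $w_j(0)$ if $Q_j^e=0$, and let $F^e_j=W_j(Q^e_j)-a^e_jQ^e_j$. Concavity gives (\ref{EqTariff}). Since $W_j\geq0$, inequality (\ref{EqTariff}) shows that the fee and the rate are nonnegative. If $Q^e_j\geq Q^f_j$, then $a^e_j\leq a^f_j$ and
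\[
F^f_j+a^f_jQ^f_j=W_j(Q^f_j)\leq F^e_j+a^e_jQ^f_j\leq F^e_j+a^f_jQ^f_j,
\]
so $F^f_j\leq F^e_j$. In case (ii) let $F^e_j=W_j(Q^e_j)$ and $a^e_j=w_j(Q^e_j)$. These are monotone as required. Moreover, $W_j(q)$ is at most $F^e_j$ for $q\leq Q^e_j$ and at most $a^e_jq$ for $q\geq Q^e_j$.

Now let $G=\{g_1,\dots,g_K\}$ be any basis of $P$. By (\ref{EqDim}) we have $Z(E_i)=\{0\}$, so the square matrix $(g_t(e))_{t\leq K,\,e\in E_i}$ is nonsingular. Some term in the expansion of its determinant is nonzero. This gives a bijection $\sigma_i$ with
\[
g_t(\sigma_i(t))\neq0\quad\text{for all }t.
\]
We use these bijections as the rearrangement.

Fix $j\in J$, and let $r_t$ be the least $r$ with $g_t(e_j(r))\neq0$. No index $\sigma_i(t)$ precedes $e_j(r_t)$ in the list of $j$. Applying (\ref{EqTariff}) with $e=e_j(r_t)$ and using the order of the rates, we get
\begin{equation}\label{EqPlan}
W_j(\hat Q^t_j)\leq F_j^{e_j(r_t)}+\sum_{i\in N}a_j^{\sigma_i(t)}q_{ij}^{\sigma_i(t)}.
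\end{equation}
Write $F_j^{e_j(r)}=\sum_{s=r}^{|E|}\delta_s$ with all $\delta_s\geq0$, so that $\sum_eF^e_j=\sum_ss\delta_s$. The number of $t$ with $r_t\leq s$ is $\nu_G(T_j(s))$. Summing (\ref{EqPlan}) over $t$ therefore yields
\[
\hat C_j\leq\sum_{s=1}^{|E|}\delta_s\,\nu_G(T_j(s))+\sum_{e\in E}a^e_jQ^e_j.
\]
For the random basis it follows that $\mathbb{E}\,\hat C_j\leq\sum_e(\rho F^e_j+a^e_jQ^e_j)$. This is at most $\rho C_j$ in case (i), and it equals $(\rho+1)C_j$ in case (ii). Finally, sum over $j\in J$ and take an outcome for which the sum is at most its expectation.
\end{proof}

Good bases come from a classical fact of linear algebra, see for instance \cite{CoZa}. We include its short proof. A basis is \emph{adapted} to a subspace if that subspace is spanned by the basis vectors that it contains.

\begin{lemma}\label{LemFlags}
Given two families of subspaces of a finite-dimensional vector space, each totally ordered by inclusion, there is a basis adapted to all subspaces in both families.
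\end{lemma}

\begin{proof}
Extend the families to $U_0\subset\dots\subset U_d$ and $V_0\subset\dots\subset V_d$, where $d$ is the dimension of the space and $\dim U_r=\dim V_r=r$. For $r=1,\dots,d$ choose $g_r\in U_r\setminus U_{r-1}$ that lies in $V_s$ for the smallest possible $s$. These vectors form a basis adapted to every $U_r$. Moreover, $g_r\in V_s$ exactly when $V_s\cap U_r\neq V_s\cap U_{r-1}$. This happens for $\dim V_s$ values of $r$, so the basis is adapted to $V_s$.
\end{proof}

By (\ref{EqDim}), a basis $G$ adapted to $Z(X)$ has $\nu_G(X)=\min\{|X|,K\}$.

\section{The core of purchasing games and RS-games}\label{SecCore}

We can now determine which price functions guarantee a nonempty core.

\begin{definition}
A profile $(w_1,\dots,w_k)$ of price functions is \emph{safe} if at most one supplier offers a discount, or if exactly two do and both have concave bills.
\end{definition}

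\begin{theorem}\label{ThClass}
For a profile of price functions the following are equivalent.
\begin{itemize}
\item[(i)] The profile is safe.
\item[(ii)] Every purchasing game with this profile is totally balanced.
\item[(iii)] Every purchasing game with this profile and three linear retailers is balanced.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Subgames of a purchasing game are purchasing games with the same profile, so for (ii) it suffices to prove balancedness. Fix a $K$-cover. By theorem \ref{ThBS} and (\ref{EqKey}) we need a rearrangement that does not raise the sum of the bills of the suppliers who offer a discount. If there is at most one such supplier, lemma \ref{LemOne} provides it. Otherwise call them $1$ and $2$. Lemma \ref{LemFlags} gives a basis $G$ adapted to all $Z(T_1(s))$ and all $Z(T_2(s))$. Then $\nu_G(T_j(s))\leq s$ for $j=1,2$, and lemma \ref{LemBasis}(i) applies with $\rho=1$.

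Clearly (ii) implies (iii). It remains to take a profile that is not safe and find three linear retailers with
\begin{equation}\label{EqEmpty}
u(\{1,2\})+u(\{1,3\})+u(\{2,3\})>2u(N),
\end{equation}
which makes the core empty. After renumbering the suppliers, one of the following two cases occurs.

\emph{Case 1: suppliers $1,2,3$ offer discounts and have concave bills.} For $j=1,2,3$ there is a $d_j>0$ with $w_j(2d_j)<w_j(d_j)$. Otherwise $w_j(q)=w_j(q/2^r)$ for all $q$ and $r$, and $w_j$ would be constant by continuity. Choose $\varepsilon$ with $0<\varepsilon<2W_j(d_j)-W_j(2d_j)$ for $j=1,2,3$. Give retailer $i$ the options $d_j\mathbf{1}_j$, $j\in\{1,2,3\}\setminus\{i\}$, with revenues $(W_j(2d_j)+\varepsilon)/2$. Only whole options need to be considered. An option taken by one retailer makes a loss, and an option taken by two makes a joint profit of $\varepsilon$. So every pair has value $\varepsilon$, as has $N$, and (\ref{EqEmpty}) holds.

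\emph{Case 2: $W_1$ is not concave and supplier $2$ offers a discount.} There are $0\leq\alpha<\beta$ and $\pi\in\mathbb{R}$ such that $\phi(q)=\pi q-W_1(q)$ satisfies $\phi(\alpha)=\phi(\beta)<\max_{[\alpha,\beta]}\phi$. Let $y$ be the smallest maximizer of $\phi$ on $[\alpha,\beta]$, and choose $0<d<\min\{y-\alpha,\beta-y\}$. Define
\[
\psi(s)=\phi(y-d+s)-\phi(y-d),\qquad 0\leq s\leq2d.
\]
Then $\psi(0)=0$, and the maximum of $\psi$ is $\delta=\psi(d)>0$. By continuity there is an $\eta\in(0,1)$ with $\psi\leq\delta/2$ on $[0,2d\eta]$.

Let $2h$ be the first point at which $w_2$ takes some chosen value of its range below $w_2(0)$. Then $h>0$, and $w_2(s)>w_2(2h)$ for $s<2h$. Choose $\varepsilon>0$ with $2h\varepsilon\leq\delta/2$ and $\varepsilon\leq w_2(2h(1-\eta))-w_2(2h)$. Define
\[
\chi(s)=(w_2(2h)+\varepsilon-w_2(s))s,\qquad 0\leq s\leq2h.
\]
The maximum of $\chi$ is $\chi(2h)=2h\varepsilon$, and $\chi\leq0$ on $[0,2h(1-\eta)]$.

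Retailers $1$ and $2$ both have the options $d\mathbf{1}_1$ and $h\mathbf{1}_2$, with revenues of $\pi$ and $w_2(2h)+\varepsilon$ per unit respectively. Retailer $3$ has the single option $(y-d)\mathbf{1}_1$, with revenue $w_1(0)$ per unit. For $q'\geq q$ we have
\[
W_1(q')-W_1(q)\leq w_1(q')(q'-q)\leq w_1(0)(q'-q),
\]
so it is optimal for retailer $3$ to order $y-d$ in every coalition to which it belongs. If the other members order totals $s_1$ and $s_2$ from the two suppliers, the profit of such a coalition is $u(\{3\})+\psi(s_1)+\chi(s_2)$.

It follows that $u(\{1,3\})$ and $u(\{2,3\})$ are at least $u(\{3\})+\delta$. Also $u(\{1,2\})\geq\chi(2h)>0$. In the grand coalition $s_1/d+s_2/h\leq2$, so $s_1\leq2d\eta$ or $s_2\leq2h(1-\eta)$. Either way $\psi(s_1)+\chi(s_2)\leq\delta$. Hence $u(N)\leq u(\{3\})+\delta$, and (\ref{EqEmpty}) holds.
\end{proof}

The theorem carries over to the games in which the suppliers are players.

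\begin{corollary}\label{CorRS}
\begin{itemize}
\item[(i)] Every RS-game with one supplier is totally balanced. So is every RS-game with two suppliers whose bills $W_j$ and total production costs $c_j(q)q$ are concave.
\item[(ii)] Fix constant unit production costs and wholesale prices above them. The RS-game is totally balanced for every set of retailers if and only if $(w_1,\dots,w_k)$ is safe.
\item[(iii)] Fix the functions $c_1,\dots,c_k$. The RS-game is balanced for every set of retailers and all price functions $w_j>c_j$ if and only if $(c_1,\dots,c_k)$ is safe.
\end{itemize}
\end{corollary}

\begin{proof}
Consider the subgame on $S\cup J$, which is trivial if $S=\emptyset$. Suppose that the profile consisting of $c_j$ for $j\in J$ and $w_j$ for $j\notin J$ is safe. Give the suppliers nothing, and give the retailers a core allocation of the purchasing game $T\mapsto v(T\cup J)$ on $S$. Since $v(T\cup J')\leq v(T\cup J)$ for $J'\subseteq J$, this is a core allocation of the subgame. This proves (i) and the ``if'' part of (iii). It also proves the ``if'' part of (ii), because a safe profile stays safe when some of its members are replaced by constants.

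The ``only if'' part of (ii) is theorem \ref{ThClass} for the subgame on $N$. For (iii), suppose that $(c_1,\dots,c_k)$ is not safe. Take three retailers that satisfy (\ref{EqEmpty}) at these prices, and let $w_j=c_j+\varepsilon$. For small $\varepsilon>0$ the three pairs of retailers have total value greater than $2v(N\cup M)$. A core allocation gives each supplier at least $0$, so it would have $x(N)\leq v(N\cup M)$. One of the pairs would then improve upon it.
\end{proof}

In lemma \ref{LemOne} no retailer faces a higher unit price than before. The argument for one supplier therefore remains valid under the margin requirement of \cite{GMT}, and the games of that paper are totally balanced.

\section{A rebate that restores stability}\label{SecRebate}

When the core can be empty, we ask what share of its bills the grand coalition can pay without breaking up. We first need a version of lemma \ref{LemFlags} for more than two families. The notation is that of section \ref{SecRearr}.

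\begin{lemma}\label{LemStar}
Let $\mathcal{Y}$ be a family of $p$-tuples of subsets of $E$, totally ordered by componentwise inclusion. There is a basis $G$ of $P$ with the following property. Let $(Y_1,\dots,Y_p)\in\mathcal{Y}$, let $y_l\geq|Y_l|$ be real numbers, and let $y=y_1+\dots+y_p$. Then for every $h$,
\begin{itemize}
\item[(a)] $\nu_G(Y_h)\leq y_h$ if $y\leq K$;
\item[(b)] $\nu_G(Y_h)\leq K-\sum_{l\neq h}(K-y+y_l)^+$ if $y\geq K$.
\end{itemize}
\end{lemma}

\begin{proof}
Enlarge $\mathcal{Y}$ to a sequence from $(\emptyset,\dots,\emptyset)$ to $(E,\dots,E)$ in which each step adds one element to one component. For a tuple $Y$ write $Y_{-l}=\bigcup_{h\neq l}Y_h$. Since $|E|\geq K$, there is a last tuple $Y^*$ whose union $B$ has exactly $K$ elements. Put $B_l=B\setminus Y^*_{-l}$ for $l=1,\dots,p$, and let $B_0$ consist of the elements that lie in at least two components of $Y^*$. The sets $B_0,\dots,B_p$ partition $B$.

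For $e\in B$ let $\ell_e\in P$ be equal to $1$ at $e$ and to $0$ on the rest of $B$. These polynomials form a basis of $P$. Let
\[
V_l=\operatorname{span}\{\ell_e\mid e\in B_l\}=Z(Y^*_{-l}),\qquad l=1,\dots,p.
\]
By lemma \ref{LemFlags}, $V_l$ has a basis $G_l$ adapted to $V_l\cap Z(Y_l)$ and to $V_l\cap Z(Y_{-l})$ for all tuples $Y$ in the sequence. Put $G_0=\{\ell_e\mid e\in B_0\}$. Then $G=G_0\cup G_1\cup\dots\cup G_p$ is a basis of $P$.

First let $Y$ precede or equal $Y^*$. For $l\notin\{0,h\}$ all members of $G_l$ vanish on $Y_h$. The space $V_h\cap Z(Y_h)$ is spanned by the $\ell_e$ with $e\in B_h\setminus Y_h$, so exactly $|B_h\cap Y_h|$ members of $G_h$ lie outside $Z(Y_h)$. So do exactly $|B_0\cap Y_h|$ members of $G_0$. Hence
\[
\nu_G(Y_h)=|Y_h|\leq\min\{y_h,K\}.
\]
This proves (a), because every tuple after $Y^*$ has $y>K$. It also proves (b) for $Y$. Indeed, the sum in (b) is either zero or has $r\geq1$ positive terms, and in the latter case it is at most $r(K-y)+(y-y_h)\leq K-y_h$.

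Now let $Y$ follow $Y^*$, and let $l\in\{1,\dots,p\}\setminus\{h\}$. The space $Z(Y_{-l})$ is contained in $V_l$, so it is spanned by members of $G_l$. Its dimension is at least $(K-y+y_l)^+$, and its elements vanish on $Y_h$. The sets $G_l$ are disjoint, so adding these counts proves (b).
\end{proof}

\begin{lemma}\label{LemHalf}
If $k\geq2$, there is a random basis $G$ of $P$ with $\mathbb{E}\,\nu_G(T_j(s))\leq ks/2$ for all $j\in M$ and $s\geq0$.
\end{lemma}

\begin{proof}
For $A\subseteq M$ write $T_A(s)=\bigcup_{j\in A}T_j(s)$, so that $|T_A(s)|\leq|A|s$. If $k$ is even, split $M$ into halves $A_1$ and $A_2$. By lemma \ref{LemFlags} there is a basis adapted to all $Z(T_{A_1}(s))$ and all $Z(T_{A_2}(s))$, and it has the required property.

Let $k=2m+1\geq3$. We construct two bases and choose between them at random. The first, $G'$, comes from lemma \ref{LemStar} for the tuples $(T_1(s),\dots,T_k(s))$, $s\geq0$. With $y_l=s$ for all $l$ we obtain
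\begin{equation}\label{EqFirst}
\nu_{G'}(T_j(s))\leq
\begin{cases}
s,& ks\leq K,\\
K-(k-1)\big(K-(k-1)s\big)^+,& ks\geq K.
\end{cases}
\end{equation}

For the second, pick a supplier $j_0$ uniformly at random and split the others into sets $A_1$ and $A_2$ of size $m$. Put
\[
z(s)=\frac{\big((k-1)s-K\big)^+}{k-2}.
\]
Let $G''$ come from lemma \ref{LemStar} for the triples $(T_{A_1}(s),T_{A_2}(s),T_{j_0}(z(s)))$, $s\geq0$. We use the bounds $(y_1,y_2,y_3)=(ms,ms,z(s))$. For $j\neq j_0$ we have
\[
\nu_{G''}(T_j(s))\leq ms+z(s).
\]
If $(k-1)s\leq K$ this follows from (a). Otherwise it follows from (b), keeping only the term of the set $A_l$ that does not contain $j$. For $(k-1)s\geq K$, part (b) also gives
\[
\nu_{G''}(T_{j_0}(z(s)))\leq K-2\big(K-ms-z(s)\big)=k\,z(s).
\]
On this range $z$ takes every nonnegative value. So $\nu_{G''}(T_{j_0}(s))\leq\min\{K,ks\}$ for all $s\geq0$. Averaging over $j_0$, we find for every $j\in M$ that
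\begin{equation}\label{EqSecond}
\mathbb{E}\,\nu_{G''}(T_j(s))\leq\frac1k\min\{K,ks\}+\frac{k-1}{k}\big(ms+z(s)\big).
\end{equation}

Let $G=G'$ with probability $1/(k-1)^2$, and $G=G''$ with the remaining probability $k(k-2)/(k-1)^2$. By (\ref{EqSecond}),
\[
\mathbb{E}\,\nu_G(T_j(s))\leq\frac{k-2}{2}\,s+\frac{\Delta}{(k-1)^2},
\]
where
\[
\Delta=\nu_{G'}(T_j(s))+(k-2)\min\{K,ks\}+(k-1)\big((k-1)s-K\big)^+.
\]
If $ks\leq K$, then (\ref{EqFirst}) gives $\Delta\leq s+k(k-2)s=(k-1)^2s$. If $ks\geq K$, then (\ref{EqFirst}) and the identity $a^+-(-a)^+=a$ give
\[
\Delta\leq(k-1)K+(k-1)\big((k-1)s-K\big)=(k-1)^2s.
\]
In both cases the expectation is at most $(k-2)s/2+s=ks/2$.
\end{proof}

We come to the main result.

\begin{theorem}\label{ThMain}
Let $k\geq2$.
\begin{itemize}
\item[(i)] Every purchasing situation with $k$ suppliers and concave bills has a $2/k$-stable allocation.
\item[(ii)] For every $\gamma>2/k$ there is a purchasing situation with $k$ suppliers and concave bills that has no $\gamma$-stable allocation. Its retailers can be taken linear, and all its bills equal to $\ln(1+q)$.
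\item[(iii)] Every purchasing situation with $k$ suppliers and nondecreasing bills has a $2/(k+2)$-stable allocation.
\end{itemize}
\end{theorem}

\begin{proof}
For (i) and (iii), fix a $K$-cover. By lemma \ref{LemHalf} we can apply lemma \ref{LemBasis} with $J=M$ and $\rho=k/2$. We obtain a rearrangement with $\gamma\sum_j\hat C_j\leq\sum_jC_j$, where $\gamma=2/k$ in (i) and $\gamma=2/(k+2)$ in (iii). Now (\ref{EqKey}) and theorem \ref{ThBS}, with $a=u_\gamma(N)$, give a $\gamma$-stable allocation.

For (ii), let $w_j(q)=\ln(1+q)/q$ for $q>0$, and $w_j(0)=1$. Choose an even integer $L$ so large that $K=kL/2$ satisfies $\gamma K>L+1$. There is one retailer for each vector $b\in\{0,\dots,L\}^k$ with $\sum_jb_j=K$. Let $n$ be the number of retailers, and choose $H>0$ so large that
\begin{equation}\label{EqOmega}
\Omega:=\gamma HK>H(L+1)+2\ln n.
\end{equation}
Put $d(r)=\exp(H(L+1-r))-1$. Retailer $b$ is linear. It has the option $d(b_j)\mathbf{1}_j$ for each $j$ with $b_j\geq1$, and each option has revenue $\Omega$.

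The coalitions $S_{jr}=\{b\mid b_j\geq r\}$, for $j\in M$ and $r=1,\dots,L$, form a $K$-cover. If all members of $S_{jr}$ take their option at supplier $j$, their bill is at most $\ln(1+n\,d(r))\leq H(L+1-r)+\ln n$. Using $kL=2K$ and (\ref{EqOmega}), we get
\begin{equation}\label{EqLower}
\frac1K\sum_{j,r}u(S_{jr})\geq n\Omega-H(L+1)-2\ln n>(n-1)\Omega.
\end{equation}

Next we show that $u_\gamma(N)\leq(n-1)\Omega$. We may assume that each retailer takes a whole option or nothing. If some retailer takes nothing, the bound is clear. Otherwise let $\mu_j\geq1$ be the least value of $b_j$ among the retailers who buy from $j$, with $\mu_j=L+1$ if there are none. If $\sum_j(\mu_j-1)\geq K$, there would be a retailer with $b_j\leq\mu_j-1$ for all $j$, and this retailer would buy from nobody. So $\sum_j(\mu_j-1)<K$. The bills therefore add up to at least
\[
H\sum_{j\in M}(L+1-\mu_j)>H(kL-K)=HK,
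\]
and the profit after the rebate is less than $n\Omega-\gamma HK=(n-1)\Omega$. By (\ref{EqLower}) and theorem \ref{ThBS}, no $\gamma$-stable allocation exists.
\end{proof}

For concave bills, the smallest rebate that always holds the retailers together is thus zero for two suppliers, one third for three suppliers and one half for four. The worst case is approached by retailers who regard the goods as substitutes, so complementarities do not raise it. Suppliers with constant prices need not be counted in $k$, since they can be left out of the set $J$ in lemma \ref{LemBasis}. Part (iii) covers the wholesale prices allowed in \cite{GMP}.

The theorem also bears on the suppliers. If the bills are concave and $c_j<(2/k)w_j$ for all $j$, the suppliers can finance the rebate themselves. No group of retailers then gains by ordering on its own, and every supplier who receives an order makes a positive profit. Further, part (i) can be applied to concave total production costs in place of the bills. If an outside party bears the fraction $1-2/k$ of the production costs of the whole chain, we obtain an allocation, with payoff zero for the suppliers, upon which no coalition in the RS-game can improve.

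\section{Concluding remarks}\label{SecConcl}

We have studied how far the stability of joint ordering extends beyond a single supplier. For arbitrary retailers it extends to two discounts with concave bills, and no further. With $k\geq2$ concave bills, the share that the grand coalition can always bear is exactly $2/k$. The positive results for several discounts use nothing about the revenues, because the proofs move whole bundles between plans and never split or average them.

Three questions remain open. (1) For bills that are only nondecreasing, the best guaranteed share lies between $2/(k+2)$ and $2/k$; what is its exact value? (2) Which rebates guarantee stability if each supplier may refund a different fraction? (3) Is there a closed formula for a core allocation with two concave bills, comparable to the minimal-gain-per-capita solution of \cite{GMT}?

\end{document}
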